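# Online Analogues of Boosting the Margin, and the Exponent π/arcsin(1/D)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio showed that boosting a center-of-mass weak learner gives PAC bounds which match the mistake bounds of Perceptron and the online $p$-norm algorithms. We determine what becomes of this match when the norm can be evaluated efficiently but is only promised to lie within a factor $D>1$ of an unknown Euclidean norm. At margin $\gamma$, boosting still learns from $\tilde O(D^2/(\gamma^2\epsilon))$ examples, and an online learner with unlimited time makes at most $D^2/\gamma^2$ mistakes. We give a polynomial-time online algorithm, built from the same weak learner, which makes $O_D(\gamma^{-q})$ mistakes for $q=\pi/\arcsin(1/D)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner has a dimension-free bound of smaller order. Under the same assumption, the exponent for unknown $p$-norms is $\Theta(pD)$ when $p\ge2$ and $D\ge11$.

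The lower bounds come from a general characterization. For distortions of any class of norms with certain closure properties, we define a geometric *reflection dimension*. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it is exactly the best dimension-free mistake bound of deterministic polynomial-time learners, at every fixed margin outside a countable set.

## 1 INTRODUCTION

A linear threshold function with a large margin can be learned in two quite different ways. Perceptron and the online $p$-norm algorithms [8] adjust a weight vector after each mistake. Servedio's algorithm [19] boosts a weak learner which returns the linear functional best aligned with the center of mass of the signed examples. The two methods have nearly the same bounds in every $p$-norm with $p\ge2$. Servedio took this as evidence that the online algorithms correspond to instances of boosting.

This paper asks how far the correspondence goes. The boosting algorithm can be run in any efficiently computable norm, and changing the norm by a constant factor changes its bound by a constant factor. The best possible mistake bound is just as stable. One would therefore expect boosting to have an efficient online analogue which is stable too.

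Under a standard assumption there is no such analogue, and we find exactly what is possible instead. Suppose the learner has a program for a norm which is within a factor $D>1$ of some Euclidean norm, but is not told which one. The dimension-free bounds at margin $\gamma$ are as follows. The lower bound in the last line assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

| Model | Bound |
|---|---|
| PAC, polynomial time | $\tilde O(D^2/(\gamma^2\epsilon))$ examples |
| Online, unlimited time | at most $D^2/\gamma^2$ mistakes |
| Online, polynomial time | $\Theta_D(\gamma^{-\pi/\arcsin(1/D)})$ mistakes |

Thus efficiency moves the distortion into the exponent. The exponent is about $2.2$ at $D=1.01$, exactly $4$ at $D=\sqrt2$, and exactly $6$ at $D=2$. The algorithm which attains it resembles boosting: it calls Servedio's weak learner on reweightings of its past mistakes and predicts by a weighted vote. In the limit $D=1$ it is Perceptron.

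The lower bound is a case of a general theorem. With unlimited time, the optimal mistake bound is the Littlestone dimension [17]. We identify a parameter which plays the same role for polynomial-time learners in distorted norms. The lower bounds allow arbitrary hypotheses. They need no complexity assumption if the norm is a black box.

Section 2 gives definitions and the PAC bound. Section 3 presents the online algorithm. Section 4 proves the general characterization, and Section 5 applies it to Euclidean norms and $p$-norms. Section 6 discusses consequences.

### 1.1 RELATED WORK

Srebro, Sridharan and Tewari [20] show that for symmetric convex domains some regularizer makes mirror descent nearly optimal. Gatmiry, Schneider and Jegelka [6] compute such a regularizer in time exponential in the dimension. They also show that verifying strong convexity is hard, which does not by itself make learning hard.

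Oracle lower bounds for online learning with unstructured classes are due to Hazan and Koren [11] and to Kozachinskiy and Steifer [14]. For classes of Littlestone dimension $k$ accessed through a consistency oracle, [14] places the optimal mistake bound between $3^k$ and $O(256^k)$, following Assos et al. [1]. Blum [4] separates efficient PAC learning from efficient online learning using one-way functions. We borrow his idea that an example should disclose the secrets behind earlier labels. Our use of advice follows Krajíček, Pudlák and Takeuti [15].

The algorithm closest to ours is that of Fishelson and Mohri [5] for calibration and approachability. It also averages before and after a response map, and is analyzed through the Hilbert transform. Its weights are harmonic, and on the Euclidean ball it reaches accuracy $\epsilon$ in $\exp(O(1/\epsilon))$ rounds.

Several of our tools come from Banach space theory. Gurarii and Gurarii [9] and James [13] bound the growth of sums of basis vectors by a power that depends on the basis constant. The weights in Section 5 are Babenko's [2], and Lemma 7 is the classical argument of Helson and Szegő [12]. The separation argument in Section 4.2 is in the tradition of Kwapień [16].

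## 2 PRELIMINARIES

We write $|x|_p$ for the standard $p$-norm and $e_t$ for the standard basis vectors. The dual of a norm $\|\cdot\|$ on $\mathbb R^n$ is $\|u\|_*=\max\{u\cdot x:\|x\|\le1\}$.

A finite sequence of examples $x_t$ with labels $y_t\in\{-1,1\}$ has *margin* $\gamma$ if every $\|x_t\|\le1$, and some $u$ with $\|u\|_*\le1$ satisfies $y_t\,u\cdot x_t\ge\gamma$ for all $t$. By the minimax theorem, such a $u$ exists exactly when every convex combination of the *signed examples* $y_tx_t$ has norm at least $\gamma$.

A *model class* with exponent $p\ge1$ is a collection $\mathcal G$ of seminorms on the spaces $\mathbb R^n$ which contains each $|\cdot|_2$ and is closed under

- composition with linear maps,
- pointwise limits, and
- the $p$-sum $(G_1,G_2)\mapsto(G_1^p+G_2^p)^{1/p}$.

Our main example is the class $\mathcal L_p$ of pointwise limits of seminorms $x\mapsto|Ax|_p$, where $A$ is a matrix. It contains $|\cdot|_2$, as one sees by giving $A$ many Gaussian rows. The class $\mathcal L_2$ consists of the Euclidean seminorms. Another example, with exponent 2, is the class of all seminorms satisfying $G(a+b)^2+G(a-b)^2\le2G(a)^2+2MG(b)^2$ for a given $M\ge1$.

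A seminorm $\|\cdot\|$ is *$D$-close* to $\mathcal G$ if $G\le\|\cdot\|\le DG$ for some $G\in\mathcal G$. Throughout, $p$ and $D$ are fixed rationals and $D>1$.

### 2.1 EFFICIENT ONLINE LEARNING

A *presented family* is a set of strings $\sigma$ together with an evaluation algorithm. Each $\sigma$ names a norm on some $\mathbb R^n$, with $n\le|\sigma|$, which is within a factor $2^{|\sigma|}$ of $|\cdot|_2$. Given $\sigma$ from the set, a rational $x$ and an integer $k$, the algorithm returns the norm of $x$ to within $2^{-k}$. Its time is polynomial in $k$ and the input length.

An online learner receives $\sigma$ and then a sequence of rational examples. It predicts each label before seeing it. The learner is *efficient* if it runs in time polynomial in the length of its input so far.

It has *mistake bound* $M$ at margin $\gamma$ if it makes at most $M$ mistakes, for every norm in the family and every sequence with margin $\gamma$. For a randomized learner we count expected mistakes. Unless we say otherwise, $M$ may not depend on $n$, while the learner and its polynomial time bound may depend on $\gamma$ arbitrarily.

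### 2.2 THE WEAK LEARNER AND PAC LEARNING

Given $z\in\mathbb R^n$, the weak learner $\mathtt{WLA}(z)$ returns a vector $h$ with $\|h\|_*\le1$ and $h\cdot z=\|z\|$. For the $p$-norm this is the map of [19], in which $h_i$ is proportional to $\mathrm{sign}(z_i)|z_i|^{p-1}$. For a presented family, the ellipsoid method [7] finds $h$ with $\|h\|_*\le1$ and $h\cdot z\ge\|z\|-2^{-k}$ in polynomial time.

The following bounds are essentially those of [8] and [19].

**Proposition 1** *Let $p\ge2$, and consider margin $\gamma$ in a presented family of norms $D$-close to $\mathcal L_p$. An online learner with unlimited time has mistake bound $(p-1)D^2/\gamma^2$. AdaBoost applied to* `WLA` *is a polynomial-time PAC learner with sample complexity $\tilde O(pD^2/(\gamma^2\epsilon))$.*

**Proof:** After an arbitrarily small increase in $D$, we may assume $|Ax|_p\le\|x\|\le D|Ax|_p$. By the Hahn–Banach theorem the target is a functional of $Ax$ with dual norm at most $D$. The online $p$-norm algorithm, run on the vectors $Ax$, gives the first claim [19, Theorem 1(a)].

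Every weighted center of mass of the signed examples has norm at least $\gamma$, so `WLA` has advantage $\Omega(\gamma)$. AdaBoost therefore finds a functional in the dual unit ball with margin $\Omega(\gamma)$ on the sample [19, Corollary 6].

If $k$ points of the unit ball are $\xi$-shattered, then all their signed sums have norm at least $\xi k$. This is [19, Lemma 11], whose proof works in every norm. The type 2 inequality for $|\cdot|_p$ supplies a signed sum of norm at most $D\sqrt{(p-1)k}$. So the fat-shattering dimension is at most $(p-1)D^2/\xi^2$, and [19, Theorem 7] gives the second claim. ∎

## 3 AN ONLINE ALGORITHM BUILT FROM THE WEAK LEARNER

The online $p$-norm algorithm adds up its signed mistakes and applies `WLA` to the sum. In a distorted norm the output of `WLA` can jump, and the usual analysis fails. Our remedy is to perform one fractional summation before calling `WLA` and another afterwards.

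For $0<d<1/2$ let $\kappa=\cos\pi d$, and define weights by
$$\sum_{k\ge0}b_k\zeta^k=(1-\zeta)^{-d}.$$
Thus $b_0=1$ and $b_k=b_{k-1}(k-1+d)/k$. The weights decrease, and for $k\ge1$,
$$\frac{kb_k}{d}=\sum_{i<k}b_i=\prod_{i=1}^{k-1}\Big(1+\frac di\Big)\ge k^d. \tag{1}$$
The inequality uses $1+d/i\ge(1+1/i)^d$. The product is also $O(k^d)$, so $(b_k)$ is square summable. Its Fourier series is
$$B(\omega)=(1-e^{i\omega})^{-d}=\big(2\sin(\omega/2)\big)^{-d}e^{id(\pi-\omega)/2},\qquad 0<\omega<2\pi. \tag{2}$$

> **Parameters:** $p\ge2$ and $0<d<1/2$.
>
> Start with $t=0$ and $w=0$. On each example $x$, predict $\mathrm{sign}(w\cdot x)$. If the label $y$ differs from the prediction:
>
> 1. Increase $t$ by one and put $\xi_t=yx$.
> 2. Put $z_t=\sum_{s=1}^t b_{t-s}\,\xi_s$ and $h_t=\mathtt{WLA}(z_t)$.
> 3. Put $v_t=(h_t\cdot z_t)^{p-1}h_t$ and $w=\sum_{j=1}^t b_{t-j}\,v_j$.

Figure 1: The fractional Perceptron $\mathtt{FP}(p,d)$.

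The algorithm makes one call to `WLA` per mistake and does not need to know $\gamma$. If the norm is $|\cdot|_2$, $p=2$ and $d=1/2$, then $v_t=z_t$ and the two half-summations compose to give $w=\sum_s\xi_s$. This is Perceptron.

Our analysis permits an additive error of 1 in computing $w\cdot x$. From `WLA` it requires only that $\|h_t\|_*\le1$, $h_t\cdot z_t\ge0$ and $(h_t\cdot z_t)^p\ge\|z_t\|^p-\kappa$. Hence, with the parameters below, `FP` is efficient on every presented family.

**Theorem 2** *Let $q=\pi/\arcsin(1/D)$. In every norm $D$-close to $\mathcal L_2$, the algorithm $\mathtt{FP}(2,1/q)$ makes at most $(3qD/\gamma)^q$ mistakes on any sequence with margin $\gamma$.*

**Proof:** Put $d=1/q$, so that $D^2(1-\kappa^2)=1$. Let $G$ be Euclidean with $G\le\|\cdot\|\le DG$. Suppose there are $T$ mistakes, and put $\xi_t=0$ for $t\notin\{1,\dots,T\}$. For every integer $j$ define the past and future sums
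$$z_j=\sum_{s\le j}b_{j-s}\,\xi_s,\qquad z_j^+=\sum_{t>j}b_{t-1-j}\,\xi_t .$$
Then $z_j=0$ for $j\le0$, and $z_j^+=0$ for $j\ge T$.

At mistake $t$ the weight vector is $\sum_{j<t}b_{t-1-j}v_j$, and its inner product with $\xi_t$ is at most 1. Summing over $t$ gives
$$\sum_{j=1}^{T-1}v_j\cdot z_j^+\le T. \tag{3}$$
For $1\le j<T$ we have
$$\|z_j-\kappa z_j^+\|^2\ge(h_j\cdot z_j-\kappa\,h_j\cdot z_j^+)^2\ge\|z_j\|^2-\kappa-2\kappa\,v_j\cdot z_j^+ .$$
Together with (3), this yields
$$\sum_{j\ge1}G(z_j)^2\le\sum_{j\ge1}\|z_j\|^2\le D^2\sum_{j\ge1}G(z_j-\kappa z_j^+)^2+3\kappa T .$$
For $j\le0$ we have $\kappa^2\|z_j^+\|^2\le D^2G(z_j-\kappa z_j^+)^2$. Adding these inequalities, we obtain
$$\kappa^2\sum_{j\le0}\|z_j^+\|^2\le\sum_{j\in\mathbb Z}\Big(D^2G(z_j-\kappa z_j^+)^2-G(z_j)^2\Big)+3\kappa T. \tag{4}$$

We bound the right side by Parseval's identity for the inner product of $G$. Let $\hat\xi(\omega)=\sum_t\xi_te^{it\omega}$. The transforms of $(z_j)$ and $(z_j^+)$ are $B\hat\xi$ and $e^{-i\omega}\bar B\hat\xi$. So the sum on the right of (4) equals $\frac1{2\pi}\int_{-\pi}^{\pi}m(\omega)\,G(\hat\xi(\omega))^2\,d\omega$, where
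$$m=D^2|B-\kappa e^{-i\omega}\bar B|^2-|B|^2$$
is an even function. For $0<\omega\le\pi$ put $\rho=2\sin(\omega/2)$. By (2) and the identity $D^2(1+\kappa^2)-1=2D^2\kappa^2$,
$$m(\omega)=2\kappa D^2\rho^{-2d}\Big(\cos\pi d-\cos\big(\pi d+(1-d)\omega\big)\Big).$$
The difference of cosines is at most $2\sin((1-d)\omega/2)\le\rho$. Hence $m(\omega)\le2\kappa D^2\rho^{1-2d}\le4\kappa D^2$. This cancellation of the singularity at $\omega=0$ is what determines $d$. Since $\sum_tG(\xi_t)^2\le T$, the right side of (4) is at most $7\kappa D^2T$.

For the left side, the margin condition and (1) give
$$\|z_{-k}^+\|\ge\gamma Tb_{T+k}\ge\gamma Td\,(T+k)^{d-1}\qquad(k\ge0).$$
Concavity of the cosine gives $\kappa\ge1-2d$. Therefore the left side of (4) is at least
$$\kappa^2\gamma^2d^2\,\frac{T^{1+2d}}{1-2d}\ge\kappa\gamma^2d^2T^{1+2d}.$$
It follows that $T^{2d}\le7D^2/(\gamma d)^2$, which proves the theorem. ∎

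For other $p$ the Hilbert transform takes the place of Parseval's identity. The proof is in Appendix A.

**Theorem 3** *Let $p\ge2$. In every norm $D$-close to $\mathcal L_p$, the algorithm $\mathtt{FP}(p,1/(10pD))$ makes at most $(9/\gamma)^{10pD}$ mistakes on any sequence with margin $\gamma$.*

## 4 THE BEST MISTAKE BOUND OF AN EFFICIENT LEARNER

In this section $\mathcal G$ is an arbitrary model class with exponent $p$.

### 4.1 THE REFLECTION DIMENSION

A learner can measure the norm on the span of the examples it has seen. If reversing the sign of the newest example changes none of these measurements, they say nothing about its label. We now formalize this situation.

For $c\in\mathbb R^T$ and $1\le t\le T$ let
$$P_tc=(c_1,\dots,c_{t-1},c_t,0,\dots,0),\qquad R_tc=(c_1,\dots,c_{t-1},-c_t,0,\dots,0),$$
and let $P_0=0$. A seminorm $\nu$ on $\mathbb R^T$ is *reflective* if $\nu(P_tc)=\nu(R_tc)$ for all $t$ and $c$. In other words, each basis vector is orthogonal, in the sense of Roberts [18], to the span of the earlier ones.

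Since $P_{t-1}=(P_t+R_t)/2$, a reflective seminorm satisfies $\nu(P_{t-1}c)\le\nu(P_tc)$. Hence
$$\nu(R_tc)=\nu(P_tc)\le\nu(c). \tag{5}$$
Any seminorm $g$ has a *reflective hull*
$$g^\sharp(c)=\max_t\max\{g(P_tc),\,g(R_tc)\}\ \ge\ g(c).$$
The hull is reflective because $g^\sharp(P_tc)$ and $g^\sharp(R_tc)$ both equal $\max_{s\le t}\max\{g(P_sc),g(R_sc)\}$.

Call a seminorm $\nu$ on $\mathbb R^T$ *$\gamma$-admissible* if it is $D$-close to $\mathcal G$, every $\nu(e_t)\le1$, and $\nu(c)\ge\gamma$ for every probability vector $c$. If it is also reflective then it is a norm, because $2c_te_t=P_tc-R_tc$ gives $\gamma|c_t|\le\nu(c)$.

The *reflection dimension* $\mathrm{rdim}(\gamma)=\mathrm{rdim}_{\mathcal G,D}(\gamma)$ is the supremum of those $T$ for which $\mathbb R^T$ carries a reflective $\gamma$-admissible norm. Restricting such a norm to the first coordinates gives one for every smaller $T$.

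**Theorem 4** *Let $\mathcal G$ be a model class, $D>1$ and $0<\gamma\le1$.*

*(a) If $\mathrm{rdim}(\gamma)$ is finite, one deterministic learner has mistake bound $\mathrm{rdim}(\gamma)$ at margin $\gamma$ in all norms $D$-close to $\mathcal G$. The number and precision of its norm evaluations per example depend only on $\mathcal G$, $D$ and $\gamma$. It is efficient on every presented family.*

*(b) Let $T$ be a positive integer with $T\le\mathrm{rdim}(\gamma')$ for some $\gamma'>\gamma$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then some presented family of norms $D$-close to $\mathcal G$ has the following property at margin $\gamma$, even on sequences of $T$ examples. No efficient deterministic learner has a mistake bound below $T$, and no efficient randomized learner has a mistake bound below $T/2$.*

*(c) The same lower bounds hold with no assumption, over all norms $D$-close to $\mathcal G$, for learners with unlimited time which see the norm only through $\mathrm{poly}(n)$ exact evaluations per example.*

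The function $\mathrm{rdim}$ is monotone. So for deterministic learners the upper and lower bounds coincide except at its countably many jumps.

### 4.2 FROM A SEPARATING HYPERPLANE TO A LEARNER

We prove part (a). Let $T=\mathrm{rdim}(\gamma)+1$. Let $K$ be the set of functions $\nu^p$, restricted to $[-1,1]^T$, where $\nu$ ranges over the $\gamma$-admissible seminorms on $\mathbb R^T$.

The set $K$ is convex, because $\mathcal G$ is closed under scaling and $p$-sums. It is also compact in the uniform topology. Indeed, each $\nu$ and its associated $G$ vanish at 0 and are 1-Lipschitz for $|\cdot|_1$, so the Arzelà–Ascoli theorem applies, and $\mathcal G$ is closed under limits.

No member of $K$ comes from a reflective seminorm. So for each $f\in K$ there are an index $t$ and a rational $c\in[-1,1]^T$ with $f(P_tc)\ne f(R_tc)$. By compactness, finitely many pairs $(t_j,c^j)$ serve for all $f$. The linear map
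$$f\mapsto\big(f(P_{t_j}c^j)-f(R_{t_j}c^j)\big)_j$$
then sends $K$ to a finite-dimensional compact convex set which misses the origin. Hence there are rationals $\alpha_j$ with
$$\sum_j\alpha_j\big(f(P_{t_j}c^j)-f(R_{t_j}c^j)\big)\ge1\qquad\text{for all }f\in K. \tag{6}$$
These constants are built into the learner.

Suppose the signed examples on which it has erred so far are $\xi_1,\dots,\xi_{t-1}$. Given $x$, it computes
$$S_t(x)=\sum_{j:\,t_j=t}\alpha_j\Big(\Big\|\sum_{s<t}c^j_s\xi_s+c^j_tx\Big\|^p-\Big\|\sum_{s<t}c^j_s\xi_s-c^j_tx\Big\|^p\Big)$$
to within $1/(2T)$ and predicts the sign of the result. Since $S_t$ is odd, a mistake with signed example $\xi_t$ implies $S_t(\xi_t)\le1/(2T)$.

If $T$ mistakes occurred, then $f(c)=\|\sum_tc_t\xi_t\|^p$ would belong to $K$. The left side of (6) would be $\sum_tS_t(\xi_t)\le1/2$, a contradiction. ∎

### 4.3 HIDING A REFLECTIVE NORM

For the lower bounds we place a reflective norm along secret directions of a larger space. The resulting norm must be computable without the secrets. We arrange that a direction matters only when the input is correlated with it, and that in this case it can be decoded from the input. The decoder is supplied by the next lemma, proved in Appendix B.

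**Lemma 5** *For every $k$ and rational $\theta\in(0,1]$ there are $N=\mathrm{poly}(k,1/\theta)$, a map $\mathrm{Enc}$ from $\{0,1\}^k$ to rational Euclidean unit vectors in $\mathbb R^N$, and a decoder with the following property. Given $x\in\mathbb R^N$, the decoder lists $\mathrm{poly}(k,1/\theta)$ strings, including every $m$ with $|\mathrm{Enc}(m)\cdot x|>\theta|x|_2$. Encoding, and decoding of rational $x$, take time polynomial in $k$, $1/\theta$ and the input length.*

**Parameters.** Let $\nu_0$ be a reflective $\gamma'$-admissible norm on $\mathbb R^T$, with $G\le\nu_0\le DG$ and $G\in\mathcal G$. Choose a rational $\eta\in(0,1]$ with $\gamma'/(1+\eta)>\gamma$. Define $\beta>0$ by
$$(1+\beta)^p=1+\frac{(1-D^{-p})\,\eta^p}{\eta^p+T^{p/2}} .$$
Choose a rational $\tau\in(0,1)$ so small that $\lambda=(1-\tau)/(1+\tau T)$ satisfies
$$\lambda(1+\beta)\ge1,\qquad \lambda\gamma'/(1+\eta)\ge\gamma. \tag{7}$$

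Next choose finitely many rational points of the dual ball of $\nu_0$, so that the polyhedral seminorm $g$ which they define is at least $(1-\tau)\nu_0$. Put $\nu=g^\sharp$. By (5), this finitely described reflective norm satisfies
$$(1-\tau)\nu_0\le\nu\le\nu_0. \tag{8}$$

Finally, let
$$\psi(a)=\min\{\nu(a'):|a'-a|_\infty\le\tau\}.$$
This function is convex, even and nonnegative, and $\nu-\tau T\le\psi\le\nu$. The maps $P_t$ and $R_t$ are contractions for both $\nu$ and $|\cdot|_\infty$, so they do not increase $\psi$. Since $R_tP_t=R_t$ and $R_tR_t=P_t$, it follows that
$$\psi(P_ta)=\psi(R_ta). \tag{9}$$
We also have
$$\psi(a)=\psi(P_ta)\qquad\text{if }|a_s|\le\tau\text{ for all }s>t. \tag{10}$$
Indeed, if $a'$ attains $\psi(P_ta)$, then $P_ta'$ is within $\tau$ of $a$, and $\nu(P_ta')\le\nu(a')$.

**The norm.** Fix secrets $s_1,\dots,s_T\in\{0,1\}^\ell$. Let $y_t\in\{-1,1\}$ encode the first bit of $s_t$. Let $m_t$ be the string $s_1\cdots s_{t-1}$, padded with zeros to length $T\ell$.

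Apply Lemma 5 with $k=T\ell$ and $\theta=\tau\eta$. Put $n=TN$ and divide the coordinates of $\mathbb R^n$ into $T$ blocks. Let $f_t$ equal $\mathrm{Enc}(m_t)$ in block $t$ and zero elsewhere. The vectors $f_t$ are orthonormal. Define
$$a(x)=(y_t\,f_t\cdot x)_{t\le T},\qquad\Phi_t(x)=(\eta|x|_2)^p+\psi(P_ta(x))^p .$$
Let $\|\cdot\|_{(t)}$ be the norm with unit ball $\{\Phi_t\le1\}$. The norm of the learning problem is $\|\cdot\|=\|\cdot\|_{(T)}$. Example $t$ is $x_t=f_t/(1+\eta)$, with label $y_t$.

**Lemma 6**

*(i) The norm $\|\cdot\|$ is $D$-close to $\mathcal G$, and the examples have margin $\gamma$.*

*(ii) The norm $\|\cdot\|_{(t)}$ and the examples $x_1,\dots,x_t$ are determined by $s_1,\dots,s_{t-1}$.*

*(iii) If $|f_s\cdot x|\le\theta|x|_2$ for all $s>t$, then $\|x\|=\|x\|_{(t)}$.*

**Proof:** Define
$$F(x)=\big((\eta|x|_2)^p+\nu_0(a(x))^p\big)^{1/p},\qquad H(x)=\big((\eta|x|_2/D)^p+G(a(x))^p\big)^{1/p}.$$
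By (8) and Minkowski's inequality, $(1-\tau)F-\tau T\le\Phi_T^{1/p}\le F$. Hence
$$\lambda F\le\|\cdot\|\le F. \tag{11}$$

We have $H\in\mathcal G$ and $F\le DH$. Also $G(a(x))\le|a(x)|_1\le\sqrt T\,|x|_2$, so $H(x)^p\le(\eta^p+T^{p/2})|x|_2^p$. Therefore
$$F(x)^p\ge H(x)^p+(1-D^{-p})(\eta|x|_2)^p\ge(1+\beta)^pH(x)^p .$$
Now (7) and (11) give $H\le\|\cdot\|\le DH$.

By (11), $\|x_t\|\le1$. A convex combination of the signed examples with coefficient vector $c$ has $a(x)=c/(1+\eta)$. Its norm is thus at least $\lambda\gamma'/(1+\eta)\ge\gamma$. This proves (i).

The strings $s_1,\dots,s_{t-1}$ determine $f_1,\dots,f_t$ and $y_1,\dots,y_{t-1}$. By (9), $\Phi_t$ does not depend on $y_t$. This proves (ii).

For (iii), let $x'$ be a multiple of $x$. If $\eta|x'|_2>1$, then $x'$ lies in neither unit ball. Otherwise $|a_s(x')|\le\tau$ for all $s>t$, and (10) gives $\Phi_t(x')=\Phi_T(x')$. ∎

### 4.4 FROM A LEARNER TO SMALL CIRCUITS

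We prove part (b). Let $U_\ell$ be the set of Boolean formulas of length at most $\ell$ bits which have exactly one satisfying assignment. For $\varphi\in U_\ell$ let $s(\varphi)$ be that assignment, padded with zeros to $\ell$ bits. Let $y(\varphi)\in\{-1,1\}$ encode its first bit.

A description $\sigma$ lists $\ell,\nu,\tau,\eta$ and formulas $\varphi_1,\dots,\varphi_T\in U_\ell$, with padding. It names the norm of Section 4.3 with secrets $s_t=s(\varphi_t)$.

**The family is presented.** Given $x$, decode each of its blocks. A candidate from block $t$ can be tested for being $m_t$ by evaluating $\varphi_1,\dots,\varphi_{t-1}$ and checking the padding. Uniqueness ensures that only $m_t$ passes. Let $t$ be the largest index for which a candidate passes, or 1 if there is none.

By Lemmas 5 and 6(iii), $\|x\|=\|x\|_{(t)}$. By Lemma 6(ii) we now know $\Phi_t$. Evaluating $\psi$ is a convex minimization over a box, which takes polynomial time at any precision [7]. We then find $\|x\|_{(t)}$ by bisection between $\eta|x|_2$ and $(\eta+\sqrt T)|x|_2$. Approximate values of $\Phi_t$ suffice: it is convex and vanishes at 0, so $\|x'\|_{(t)}$ always lies between 1 and $\Phi_t(x')$.

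**A learner gives a weak predictor.** Let $\mu$ be any distribution on $U_\ell$. Draw $\varphi_1,\dots,\varphi_T$ independently from $\mu$, and run the learner on $x_1,\dots,x_T$. Write $\hat y_t$ for its predictions.

Suppose first that the learner is deterministic and always makes fewer than $T$ mistakes. Let $E_t$ be the event that the first $t$ predictions are all wrong. Then $\Pr[E_0]=1$ and $\Pr[E_T]=0$. For the first $t$ with $\Pr[E_t]\le\Pr[E_{t-1}]/3$,
$$\mathbb E[\mathbf 1_{E_{t-1}}\hat y_ty_t]=\Pr[E_{t-1}]-2\Pr[E_t]\ge3^{-T}.$$
Suppose instead that the learner is randomized, with mistake bound $M<T/2$. Then $\mathbb E[\hat y_ty_t]\ge1-2M/T$ for some $t$.

In either case call the lower bound $\delta$. Fix the learner's coins and the formulas other than $\varphi_t$ so that the conditional expectation is at least $\delta$. Hardwire these choices, together with $s_1,\dots,s_{t-1}$. By Lemma 6(ii), the run up to prediction $t$ can now be simulated from $\varphi_t$ alone. So for every $\mu$ there is a circuit $C$ of size $\mathrm{poly}(\ell)$, with values in $\{-1,0,1\}$, such that
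$$\mathbb E_{\varphi\sim\mu}[C(\varphi)\,y(\varphi)]\ge\delta .$$

**Boosting the predictor.** By the minimax theorem, some distribution over such circuits has correlation at least $\delta$ with $y(\varphi)$ at every $\varphi\in U_\ell$. Since $|U_\ell|\le2^{\ell+1}$, Hoeffding's inequality shows that the sum of some $O(\ell/\delta^2)$ of them has the correct sign on all of $U_\ell$. By renaming variables, we obtain polynomial-size circuits for every bit of $s(\varphi)$.

Valiant and Vazirani [21] give a randomized polynomial-time reduction which preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. A proposed assignment can be checked. Repeating the reduction and fixing its coins therefore gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. This proves (b).

**Black-box norms.** For part (c), choose the secrets independently and uniformly from $\{0,1\}^\ell$. Consider an ideal run, in which the queries made between label $t-1$ and prediction $t$ are answered with $\|\cdot\|_{(t)}$. In this run, everything up to prediction $t$ is independent of $s_t$. So the mistakes are $T$ independent fair coin flips.

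By Lemma 6(iii), such a query receives an incorrect answer only if decoding some block $r>t$ lists $m_r$. That string contains $s_t$, so this has probability at most $\mathrm{poly}(\ell)2^{-\ell}$. The real and ideal runs therefore agree with probability $1-o(1)$ as $\ell\to\infty$. The real run has at least $T/2-o(1)$ expected mistakes, and it has $T$ mistakes with probability at least $2^{-T}-o(1)$. This completes the proof of Theorem 4. ∎

## 5 COMPUTING THE EXPONENT

### 5.1 $p=2$ AND THE PERCEPTRON BOUND

We now construct long reflective norms which are nearly Euclidean. Integrals in this subsection are over $(-\pi,\pi)$ with respect to $d\omega/2\pi$. For $0<d\le1/2$ and $c\in\mathbb R^T$ put
$$W_d(\omega)=|1-e^{i\omega}|^{2d-1},\qquad\hat c(\omega)=\sum_tc_te^{it\omega},\qquad Q_d(c)=\int|\hat c|^2\,W_d .$$
The following classical estimate is proved in Appendix C.

**Lemma 7** *$Q_d(P_tc)\le Q_d(c)/\sin^2(\pi d)$ for all $t$ and $c$.*

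We need the same constant for the reflections $R_t$. We obtain it by adding two terms of lower order.

**Lemma 8** *Let $\mathcal G=\mathcal L_2$ and $d=\arcsin(1/D)/\pi$. There is $c_D>0$ such that $\mathrm{rdim}(c_DT^{-d})\ge T$ for every $T$.*

**Proof:** Let $d_1=\min\{3d/2,\,1/2\}$ and $D_1=1/\sin(\pi d_1)<D$. Put $W=W_d+W_{d_1}$, $Q=Q_d+Q_{d_1}$ and $C_0=\int W$.

The function $W^2/W_{d_1}$ is integrable, because $4d-2d_1-1>-1$. By the Cauchy–Schwarz inequality and Lemma 7,
$$\Big|\int\widehat{P_{t-1}c}\;e^{-it\omega}\,W\Big|\le C_1\,Q_{d_1}(c)^{1/2},\qquad\text{where }C_1=D_1\Big(\int W^2/W_{d_1}\Big)^{1/2}.$$
Since $R_tc=P_{t-1}c-c_te_t$, it follows that
$$\begin{aligned}Q(R_tc)&\le D^2Q_d(c)+D_1^2Q_{d_1}(c)+2C_1|c_t|\,Q_{d_1}(c)^{1/2}+C_0c_t^2\\&\le D^2Q(c)+C_2c_t^2,\end{aligned}$$
where $C_2=C_0+C_1^2/(D^2-D_1^2)$.

Put $A=C_2/(D^2-1)$, and define a Euclidean norm by
$$G(c)^2=\frac{Q(c)+A|c|_2^2}{C_0+A}.$$
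Then $G(e_t)=1$. Since $C_2+A=D^2A$, we have $G(R_tc)\le DG(c)$. Lemma 7 gives $G(P_tc)\le DG(c)$. So the reflective norm $G^\sharp$ satisfies $G\le G^\sharp\le DG$ and $G^\sharp(e_t)=1$.

Finally, let $c$ be a probability vector. For $|\omega|\le1/T$ we have $|\hat c(\omega)|\ge\cos1>1/2$ and $W_d(\omega)\ge T^{1-2d}$. Hence $Q_d(c)\ge T^{-2d}/(4\pi)$. We may take $c_D=1/(4\sqrt{C_0+A})$, which does not depend on $T$. ∎

Combining the preceding results gives the main theorem.

**Theorem 9** *Let $D>1$ and $q=\pi/\arcsin(1/D)$, and consider presented families of norms $D$-close to $\mathcal L_2$.*

*(a) Every such family has an efficient deterministic learner with mistake bound $(3qD/\gamma)^q$ at every margin $\gamma$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every $\gamma$ there is such a family on which no efficient learner, even a randomized one, has a mistake bound below $\frac12\lfloor(c_D/(2\gamma))^q\rfloor$.*

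*(c) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is such a family on which no learner running in time polynomial in its input length and $1/\gamma$ has a mistake bound $n^{o(1)}\gamma^{-q'}$ with $q'<q$.*

**Proof:** Part (a) is Theorem 2. Part (b) follows from Lemma 8 and Theorem 4(b), with $\gamma'=2\gamma$.

For (c) we let $T=\ell$ grow in the construction of Section 4. Use $\nu_0=G^\sharp$ from Lemma 8, with $\gamma'=c_DT^{-1/q}$, $\gamma=\gamma'/4$ and $\eta=1$. Then $\beta=\Theta(1/T)$, and (7) holds for some $\tau=\Theta(1/T^2)$.

The matrix of $G^2$ has entries bounded by 1 and eigenvalues at least $A/(C_0+A)$. So there is a Euclidean norm $g$ with $(1-\tau)G\le g\le G$ whose matrix has rational entries of $O(\log T)$ bits. We use this $g$ in place of the polyhedral one, and (8) still holds.

The dimension, the description length and the evaluation time are now polynomial in $\ell$. The proposed mistake bound would be below $T/3$ for all large $\ell$. Section 4.4, with $\delta=1/3$, then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

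### 5.2 GENERAL $p$ AND THE ONLINE $p$-NORM BOUND

A discrete Hardy inequality gives the corresponding construction for $p$-norms. The proof is in Appendix D.

**Lemma 10** *Let $\mathcal G=\mathcal L_p$ with $p\ge2$, and let $D\ge11$. Then $\mathrm{rdim}\big(T^{-11/(pD)}/(3\sqrt D)\big)\ge T$ for every $T$.*

Theorem 3, Lemma 10 and Theorem 4(b), with $\gamma'=4\gamma/3$, give the following.

**Theorem 11** *Let $p\ge2$ and $D\ge11$. Every presented family of norms $D$-close to $\mathcal L_p$ has an efficient learner with mistake bound $(9/\gamma)^{10pD}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every $\gamma$ there is such a family on which no efficient learner has a mistake bound below $\frac12\lfloor(4\sqrt D\,\gamma)^{-pD/11}\rfloor$.*

## 6 DISCUSSION

### 6.1 THREE KINDS OF SYMMETRY

The bounds in the introduction correspond to three nested kinds of obstruction. A set of points shattered with margin $\gamma$ obstructs PAC learning. It gives the admissible norm
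$$\nu(c)=\Big(\mathbb E\,\Big\|\sum_tc_t\varepsilon_tx_t\Big\|^p\Big)^{1/p},$$
where the $\varepsilon_t$ are independent random signs. This norm is invariant under all sign changes.

A mistake tree obstructs online learning. It gives the same formula, with $x_t$ depending on $\varepsilon_1,\dots,\varepsilon_{t-1}$. This norm is still reflective.

Theorem 4 says that, under its assumption, an efficient learner is obstructed by *every* reflective admissible norm, whether or not it comes from a tree, and by nothing else. In a Euclidean space, reflective means orthogonal, and the three obstructions agree. Lemma 8 shows that any fixed distortion makes the third polynomially larger than the other two.

### 6.2 REGRET

In online linear optimization the learner chooses $w_t$ in the dual unit ball, then sees $\xi_t$ in the unit ball and gains $w_t\cdot\xi_t$. For a norm $D$-close to $\mathcal L_2$, gradient descent in the hidden inner product has regret $O(D\sqrt T)$.

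An algorithm with expected regret at most $R$ gives a classifier: put $\xi_t=y_tx_t$, and predict $1$ with probability $(1+w_t\cdot x_t)/2$. On $T$ examples with margin $\gamma$, it makes at most $T/2-(\gamma T-R)/2$ expected mistakes. By Theorem 4(b) and Lemma 8, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, any dimension-free regret bound attainable efficiently on all such families is $\Omega_D(T^{1-1/q})$. So the optimal rates of [6, 20] cannot then be attained in polynomial time, even for norms within one percent of Euclidean.

## 7 OPEN QUESTIONS

For $p>2$ we have determined the exponent only up to a constant factor, and only for $D\ge11$. Does it have a closed form? The learner of Theorem 4(a) comes from a compactness argument, and we have no bound on how its running time depends on $\gamma$. Can the reflection dimension of every model class be approached in time polynomial in $1/\gamma$, as it is for $\mathcal L_2$? Finally, our reduction takes solved formulas as advice. It would be interesting to base the lower bound on $\mathrm{NP}\ne\mathrm{RP}$.

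## A PROOF OF THEOREM 3

Let $d=1/(10pD)$, and define $z_j$ and $z_j^+$ as in the proof of Theorem 2. Inequality (3) still holds. For $1\le j<T$, convexity of $|\cdot|^p$ gives
$$\|z_j-z_j^+\|^p\ge|h_j\cdot z_j-h_j\cdot z_j^+|^p\ge\|z_j\|^p-1-p\,v_j\cdot z_j^+ .$$
Let $S=(\sum_j\|z_j\|^p)^{1/p}$, which is finite. We sum over $j$, use $(p+1)^{1/p}\le2$, and apply Minkowski's inequality:
$$S\le\Big(\sum_j\|z_j-z_{j-1}^+\|^p\Big)^{1/p}+\Big(\sum_j\|z_{j-1}^+-z_j^+\|^p\Big)^{1/p}+2T^{1/p}. \tag{12}$$

We have $z_{j-1}^+-z_j^+=\xi_j+\sum_{k\ge1}(b_k-b_{k-1})\xi_{j+k}$. The absolute values of these coefficients sum to 2. So the second term of (12) is at most $2T^{1/p}$.

The sequence $(z_{j-1}^+)$ has transform $\bar B\hat\xi$. By (2), $\bar B/B=e^{id(\omega-\pi)}$ on $(0,2\pi)$. So this sequence is $Uz$, where $U$ is convolution with the Fourier coefficients of that function,
$$u_k=\frac{\sin\pi d}{\pi(d-k)} .$$
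Here $|1-u_0|\le d$, and $|u_k+\sin(\pi d)/(\pi k)|\le d/k^2$ for $k\ne0$.

For $p\ge2$, convolution with the kernel $(1/(\pi k))_{k\ne0}$ has norm $\cot(\pi/(2p))\le2p/\pi$ on $\ell_p(\mathbb Z)$ [3]. Hence $I-U$ has norm at most $(2p+5)d\le5pd$ on $\ell_p(\mathbb Z)$. Applied one coordinate at a time, this bound extends to vector sequences measured in $|Ax|_p$. Taking limits extends it to every norm in $\mathcal L_p$. The first term of (12) is therefore at most $5pdDS=S/2$, and so $S\le8T^{1/p}$.

On the other hand, (1) gives $\|z_j\|\ge\gamma j^d$ for $1\le j\le T$. Thus $S^p\ge\gamma^pT^{1+pd}/(1+pd)$. Since $pd\le1/10$, we conclude that $\gamma T^d\le9$. ∎

## B PROOF OF LEMMA 5

We use the following consequence of [10]. For every $k$ and $\delta>0$ there is a code $E:\{0,1\}^k\to\{-1,1\}^N$ for which one can list all messages whose codewords have normalized correlation at least $\delta$ with a given word. The length $N$, the encoding time and the decoding time are all $\mathrm{poly}(k,1/\delta)$.

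Take $\delta=\theta^2/4$, and first let $\mathrm{Enc}=E/\sqrt N$. Given $x$, decode each of the at most $N+1$ words $(\mathrm{sign}(x_i-r))_i$ with $r\in\mathbb R$, and also their negatives.

Suppose that $|\mathrm{Enc}(m)\cdot x|>\theta|x|_2$. By scaling and symmetry, we may assume that $x_i^2$ has average 1 over $i$ and that $E(m)_ix_i$ has average greater than $\theta$. Let $x'_i$ be $x_i$ clipped to $[-L,L]$, where $L=2/\theta$. Since $|x_i-x'_i|\le x_i^2/L$, the average of $E(m)_ix'_i$ exceeds $\theta/2$.

For $r$ uniform in $[-L,L]$ we have $\mathbb E\,\mathrm{sign}(x_i-r)=x'_i/L$. So one of the decoded words has correlation greater than $\theta^2/4$ with $E(m)$, and $m$ is listed.

To make the codewords rational, replace $\mathrm{Enc}(m)$ by $N$ consecutive copies of $E(m)/N$. This is a unit vector in $\mathbb R^{N^2}$. To decode $x\in\mathbb R^{N^2}$, add its $N$ consecutive pieces to form $\bar x\in\mathbb R^N$, and proceed as before. This is valid because $|\bar x|_2\le\sqrt N\,|x|_2$. ∎

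## C PROOF OF LEMMA 7

The function $h(\zeta)=(1-\zeta)^{2d-1}$ is analytic in the unit disk. For $0\le r<1$ we have $|1-re^{i\omega}|\ge|1-e^{i\omega}|/2$. So dominated convergence gives $\int e^{ik\omega}h(e^{i\omega})=0$ for all $k\ge1$.

On the circle, $h=W_de^{i\phi}$ with $|\phi|\le(1-2d)\pi/2$. Hence $\cos\phi\ge\sin\pi d$, and it follows that
$$|W_d-\sin(\pi d)\,h|\le\cos(\pi d)\,W_d .$$

Let $f=\widehat{P_tc}$ and $g=\hat c-f$. Write $\alpha$ and $\alpha'$ for their norms in $L_2(W_d)$. The product $g\bar f$ has only positive frequencies, so $\int g\bar fh=0$. Therefore
$$\Big|\int g\bar f\,W_d\Big|=\Big|\int g\bar f\,\big(W_d-\sin(\pi d)\,h\big)\Big|\le\alpha\alpha'\cos\pi d .$$
We conclude that $Q_d(c)\ge\alpha^2-2\alpha\alpha'\cos\pi d+\alpha'^2\ge\alpha^2\sin^2\pi d$. ∎

## D PROOF OF LEMMA 10

Let $\alpha=11/D\le1$. Extend $c\in\mathbb R^T$ by zeros to all of $\mathbb Z$, and write $c(I)=\sum_{i\in I}c_i$. Define
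$$G(c)^p=\sum_I|I|^{-2-\alpha}\,|c(I)|^p,$$
where $I$ ranges over all finite nonempty intervals of integers. Then $G\in\mathcal L_p$ and $|c_t|\le G(c)$. Also $G(e_t)^p=\sum_{k\ge1}k^{-1-\alpha}\le2/\alpha$, and this value does not depend on $t$.

Fix $t$. Let $g(m)=c_{t-m+1}+\dots+c_t$, with $g(0)=0$, and let
$$H^p=\sum_{m\ge1}m^{-1-\alpha}|g(m)|^p<\infty .$$
Put $L=2^{\lceil p\rceil}$. For each $m$, at least $m/L$ integers $r$ satisfy $0\le r<m/L$. Thus
$$H^p\le L\sum_{m\ge1}\ \sum_{0\le r<m/L}m^{-2-\alpha}\,\big|\big(g(m)-g(r)\big)+g(r)\big|^p .$$
The differences $g(m)-g(r)$ are sums of $c$ over distinct intervals, each of length at most $m$. Also $\sum_{m>Lr}m^{-2-\alpha}\le(Lr)^{-1-\alpha}$ for $r\ge1$. Minkowski's inequality now gives
$$H\le L^{1/p}G(c)+L^{-\alpha/p}H\le4G(c)+2^{-\alpha}H .$$
Since $1-2^{-\alpha}\ge\alpha/2$, we have $H\le8G(c)/\alpha$.

In the sum defining $G(P_tc)^p$, the intervals ending at or before $t$ contribute at most $G(c)^p$. Those containing both $t$ and $t+1$ contribute
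$$\sum_{m\ge1}|g(m)|^p\sum_{k>m}k^{-2-\alpha}\le H^p .$$
The others contribute nothing. So $G(P_tc)\le9G(c)/\alpha$ for every $t$, and
$$G(R_tc)\le G(P_{t-1}c)+|c_t|\,G(e_t)\le11\,G(c)/\alpha=DG(c).$$
Hence $G\le G^\sharp\le DG$.

At least $T^2$ intervals of length at most $3T$ contain $\{1,\dots,T\}$. For a probability vector $c$ this gives $G(c)^p\ge T^{-\alpha}/27$. The reflective norm $G^\sharp/G(e_1)$ is therefore admissible at margin
$$(\alpha/54)^{1/p}\,T^{-\alpha/p}\ \ge\ \frac{T^{-11/(pD)}}{3\sqrt D}.\qquad∎$$
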